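# Sharp Likelihood Approximation Rates for Representative Approaches to Big Data Model Selection under Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determine how accurately block representatives can recover the maximum log-likelihood of a generalized linear model (GLM). For the response-aided score-matching representative (RASMR) approach, Zheng, Li, and Yang bounded both the likelihood loss of the estimate and the error of the reported log-likelihood by $O(\tilde\Delta^{1/2})$, where $\tilde\Delta$ is the largest distance from a predictor vector to its representative. We show that the exact worst-case exponents after $T$ iterations are $2T+2$ and $1$, and we remove their assumption on the response representatives. We then propose the likelihood-matching representative (LMR) approach, which uses at most three closed-form representatives per block. With the same order of computational cost, it reduces the two errors to $O(\Delta^{4T+4})$ and $O(\Delta^{4T+2})$, where $\Delta$ is the largest block diameter. When there are more than $T+1$ parameters, no deterministic procedure based on responses, linear predictors, and weighted predictor means has better exponents. As a result, AIC and BIC can be recovered to any precision on a fixed, sufficiently fine partition, and one set of representatives suffices for all-subsets selection.

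**Keywords:** distributed data; information criterion; lower bound; model selection; score matching

## 1. Introduction

Massive datasets are often stored in blocks that cannot be pooled. Model selection is demanding in this setting. The log-likelihood grows with the sample size $N$, while the Akaike information criterion (AIC) and the Bayesian information criterion (BIC) separate models by penalties of order $1$ and $\log N$.

Divide-and-conquer [1] and subsampling [2] approaches mainly target parameter estimates. Surrogate-likelihood approaches [3,4] correct the objective function of one machine by the global gradient, and rely on that objective being close to the pooled one. Data squashing [5] and polynomial approximate sufficient statistics [6] gain accuracy from higher moments, whose number grows quickly with the number $p$ of parameters.

The score-matching representative (SMR) approach of Li and Yang [7] replaces each block, in $O(Np)$ total time, by an artificial observation with the same score at the current estimate. Zheng, Li, and Yang [8] refined it into RASMR and applied it to model selection. Their Theorems 1 and 2 state that the full-data and representative log-likelihoods at the RASMR estimate are both within $O(\tilde\Delta^{1/2})$ of the true maximum. Later developments include Li's anchored SMR, which matches the intercept component of the score (we rely on its description in [10]), and Gaussian cloud representatives for quantile regression [9] and support vector machines [10]. The guarantees for the representatives in [9,10] concern scores and parameter estimates. To our knowledge, $1/2$ has remained the best exponent for the log-likelihood.

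This leaves three questions: (1) what are the true rates of RASMR; (2) can representatives of the same cost do better; and (3) what is the best possible rate?

In this paper, we answer them as summarized in Table 1. There, $\mathcal E_1$ is the likelihood loss of the estimate and $\mathcal E_2$ is the error of the reported maximum, both per observation.

**Table 1.** Errors after $T\ge1$ iterations. In the second row, $\tilde\Delta$ is taken over all iterations.

| Approach | $\mathcal E_1$ | $\mathcal E_2$ |
|---|---|---|
| RASMR, bounds in [8] | $O(\tilde\Delta^{1/2})$ | $O(\tilde\Delta^{1/2})$ |
| RASMR, worst case (Theorems 1 and 3) | $\Theta(\tilde\Delta^{2T+2})$ | $\Theta(\tilde\Delta)$ |
| LMR (Theorem 4) | $O(\Delta^{4T+4})$ | $O(\Delta^{4T+2})$ |
| Any linear-summary procedure, worst case (Theorem 5) | $\Omega(\Delta^{4T+4})$ | $\Omega(\Delta^{4T+2})$ |

Several ingredients come from earlier work. Contraction for gradient-matched surrogates is standard [3,4]. For representatives it goes back to [7], and Theorem 1 of [9] is a close relative of our Lemma A1. Score-weighted means appear in Proposition 1 of [9], and class-wise means in [10]. Matching both the value and the gradient of a surrogate is classical [11]. Our lower bound uses the resisting-oracle idea of [12]; see [13] for related bounds in distributed optimization.

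## 2. Representative Approaches for Big Data Analysis under GLM

### 2.1. RASMR Approach for GLM

The data $\{(X_i,y_i),\ i=1,\dots,N\}$, with $X_i\in\mathbb R^p$, come with an index partition $I_1,\dots,I_K$. We let $\bar X_k$ be the predictor mean of block $k$, and
$$\Delta=\max_k\max_{i,i'\in I_k}\|X_i-X_{i'}\|.$$

Consider a GLM with inverse link $G$ and fixed dispersion. An observation with linear predictor $\eta$ has log-likelihood $f(y,\eta)+c(y)$, where
$$f(y,\eta)=y\theta(\eta)-B(\eta),\qquad r(y,\eta):=\partial_\eta f(y,\eta)=v(\eta)[y-G(\eta)],\qquad v=\theta'.$$
If $\theta$ is defined at $0$, we normalize $\theta(0)=0$ by moving $y\theta(0)$ into $c(y)$. The sum $\sum_ic(y_i)$ is free of the parameters and can be collected once, so we omit it from all log-likelihoods. Thus, $l(\beta)=\sum_if(y_i,X_i^T\beta)$.

RASMR [8] starts from the fit $\tilde\beta^{(0)}$ to the block means, weighted by block sizes. Iteration $t$ uses the anchor $b=\tilde\beta^{(t-1)}$ and $\eta_i=X_i^Tb$. It splits each block by the signs of $\eta_i$ and $y_i-G(\eta_i)$. A sub-block $J$ of size $n_J$ is represented through
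$$\tilde y_J=\frac{\sum_Jv(\eta_i)\eta_iy_i}{\sum_Jv(\eta_i)\eta_i},\qquad n_Jr(\tilde y_J,\tilde\eta_J)\tilde\eta_J=\sum_Jr(y_i,\eta_i)\eta_i,\qquad \tilde X_J=\frac{\sum_Jr(y_i,\eta_i)X_i}{n_Jr(\tilde y_J,\tilde\eta_J)}.\tag{1}$$
Here, $\tilde\eta_J\in[\min_J\eta_i,\max_J\eta_i]$, and the denominators are assumed nonzero. A sub-block is split further if $\tilde\eta_J$ is not unique. The optional delta ratio split also divides a sub-block when the distance from $\tilde X_J$ to its mean exceeds $\delta_0$ times its radius.

The next estimate $\tilde\beta^{(t)}$ maximizes $\tilde l_t(\beta)=\sum_Jn_Jf(\tilde y_J,\tilde X_J^T\beta)$. Equation (1) implies $\tilde X_J^Tb=\tilde\eta_J$, and hence the score-matching identity
$$n_Jr(\tilde y_J,\tilde X_J^Tb)\tilde X_J=\sum_{i\in J}r(y_i,X_i^Tb)X_i.\tag{2}$$
For $t\ge0$, we denote by $\tilde\Delta_t$ the largest distance from an $X_i$ to its representative at iteration $t$.

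Throughout, every fit is an exact maximization over a set $C$, and we assume the following.

**(R1)** The sets $C,\mathcal X\subset\mathbb R^p$ are compact and convex, and all $X_i\in\mathcal X$. The set $H=\{x^T\beta:x\in\mathcal X,\ \beta\in C\}$ lies in an open interval, the domain of $\theta$ and $B$, on which both are four times continuously differentiable and $v\ne0$.

**(R2)** $N^{-1}\sum_i|y_i|\le M$.

### 2.2. Splitting the Responses into Fixed Levels

The residuals in (1) may be arbitrarily small and may vary greatly within a sub-block. We avoid both problems by writing each response as a mixture of levels that no fitted mean can approach.

Let $G(H)=[\mu_-,\mu_+]$. Fix $\varepsilon_0>0$ and $u_0\le\mu_--\varepsilon_0$. Take any $u_1\ge\max\{\mu_++\varepsilon_0,\ \max_iy_i\}$. If some $y_i<u_0$, also take any $u_{-1}\le\min_iy_i$.

Write $y_i=\sum_j\alpha_{ij}u_j$ as a convex combination of $u_0$ and $u_1$ if $y_i\ge u_0$, and of $u_0$ and $u_{-1}$ otherwise. Since $f$ is affine in $y$,
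$$f(y_i,\eta)=\sum_j\alpha_{ij}f(u_j,\eta),\qquad\text{and also}\qquad\sum_j\alpha_{ij}|u_j-u_0|=|y_i-u_0|.\tag{3}$$
For Bernoulli models, we take $u_0=0$ and $u_1=1$, which splits each block by its responses. For Poisson, gamma, and inverse Gaussian models, we take $u_0=0$, and two levels again suffice.

### 2.3. Likelihood-Matching Representative Approach

Consider the pairs $(k,j)$ with $m_{kj}=\sum_{i\in I_k}\alpha_{ij}>0$, and let $\bar X_{kj}=m_{kj}^{-1}\sum_{i\in I_k}\alpha_{ij}X_i$. Given an anchor $b$ and $\eta_i=X_i^Tb$, we define
$$\tilde X_{kj}=\frac{\sum_{i\in I_k}\alpha_{ij}r(u_j,\eta_i)X_i}{\sum_{i\in I_k}\alpha_{ij}r(u_j,\eta_i)},\qquad w_{kj}=\frac{\sum_{i\in I_k}\alpha_{ij}r(u_j,\eta_i)}{r(u_j,\tilde X_{kj}^Tb)},\tag{4}$$
$$c_{kj}=\sum_{i\in I_k}\alpha_{ij}f(u_j,\eta_i)-w_{kj}f(u_j,\tilde X_{kj}^Tb).\tag{5}$$

> **Algorithm 1:** LMR.
>
> **Data:** The partitioned dataset, the levels $u_j$, and a number $T\ge0$ of iterations.
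>
> **Result:** An estimate $\tilde\beta^{(T)}$ and an approximate maximum log-likelihood $\tilde l_T(\tilde\beta^{(T)})$.
>
> Maximize $\tilde l_0(\beta)=\sum_{k,j}m_{kj}f(u_j,\bar X_{kj}^T\beta)$ to obtain $\tilde\beta^{(0)}$.
>
> **for** $t=1,\dots,T$ **do**
>
> (1) In each block, compute (4) and (5) with $b=\tilde\beta^{(t-1)}$.
>
> (2) Maximize $\tilde l_t(\beta)=\sum_{k,j}[w_{kj}f(u_j,\tilde X_{kj}^T\beta)+c_{kj}]$ to obtain $\tilde\beta^{(t)}$.
>
> **end**

**Remark 1.** The function $r(u_j,\cdot)$ has no zero on $H$. Hence, $w_{kj}>0$, and $\tilde X_{kj}$ lies in the convex hull of its block. No equation has to be solved to construct the representatives, and their construction takes $O(Np)$ time per iteration. The constants $c_{kj}$ do not affect the fit.

## 3. Likelihood Approximation and Model Selection

### 3.1. Information-Based Criteria and Error Measures

Let $\hat\beta$ maximize $l$ on $C$. Write $L=l/N$, $\tilde L_t=\tilde l_t/N$, and $\Gamma(\beta)=L(\hat\beta)-L(\beta)$. The errors in Theorems 1 and 2 of [8], per observation, are
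$$\mathcal E_1=\Gamma(\tilde\beta^{(T)}),\qquad\mathcal E_2=|\tilde L_T(\tilde\beta^{(T)})-L(\hat\beta)|.$$
The corresponding errors in AIC or BIC are $2N\mathcal E_1$ and $2N\mathcal E_2$. Most results use one more condition.

**(R3)** For some $\lambda>0$, $\Gamma(\beta)\ge\frac\lambda2\|\beta-\hat\beta\|^2$ for all $\beta\in C$.

This condition requires neither concavity nor an interior maximum. It follows from those two assumptions of [8] whenever the Hessian at $\hat\beta$ is nonsingular, which strict concavity guarantees for canonical links.

Unless stated otherwise, the positive constants $A$ and $\Delta_0$ depend only on the model, $C$, $\mathcal X$, $M$, $\lambda$, $u_0$, and $\varepsilon_0$. They do not depend on $N$, $K$, or $T$. All proofs are given in Appendix A.

### 3.2. Exact Rates for RASMR

The results of this section hold with or without the delta ratio split.

**Theorem 1.** *Under (R1) and (R2), RASMR has the following properties.*

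*(i) If $\tilde\Delta_T\le\Delta_0$, then $\mathcal E_1\le A\tilde\Delta_T$ and $\mathcal E_2\le A\tilde\Delta_T$.*

*(ii) If (R3) holds and $\tilde\Delta_s,\dots,\tilde\Delta_T\le\Delta_0$ for some $0\le s\le T$, then*
$$\mathcal E_1\le\prod_{t=s}^T(A\tilde\Delta_t)^2.$$

*(iii) For Bernoulli models, $\tilde\Delta_t\le A\Delta$ for every $t$.*

In [8], each response representative is assumed to be within $O(\tilde\Delta)$ of the mean response. Theorem 1 needs no such assumption.

Logistic regression admits a better rate when the linear predictors do not accumulate at the splitting points of [8]. Let $\eta_r\approx1.278$ solve $\eta G(\eta)=1$, and put $\eta_y^*=(2y-1)\eta_r$.

**Theorem 2.** *Consider logistic regression under (R1)–(R3), with $0<\Delta\le\Delta_0$ and $T\ge1$. Suppose that*
$$\#\{i:|X_i^T\hat\beta-\eta^*_{y_i}|\le s\}\le M'Ns\quad\text{for all }s\ge\Delta.$$
*Then, with constants that also depend on $M'$, RASMR satisfies*
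$$\mathcal E_2\le A\Delta^2\log(1/\Delta),\qquad\mathcal E_1\le(A\Delta)^2[A\Delta^2\log(1/\Delta)]^{2T}.$$

Without an extra condition, both exponents in Theorem 1 are exact.

**Theorem 3.** *For any $T\ge1$ and $\delta_0>0$, there is a family of logistic regression datasets, satisfying (R1)–(R3) with fixed constants and with $\Delta\to0$, on which RASMR has*
$$\tilde\Delta_t\asymp\Delta\quad(0\le t\le T),\qquad\mathcal E_1\asymp\Delta^{2T+2},\qquad\mathcal E_2\asymp\Delta.$$
*The constants in the last relation do not depend on $T$.*

Thus, further iterations cannot remove the error in the AIC reported by RASMR.

### 3.3. Optimal Rates Using LMR

The bounds for LMR depend only on the given partition, through the weighted mean square radius
$$\bar\Delta^2=\frac1N\sum_k\sum_{i\in I_k}(1+|y_i|)\|X_i-\bar X_k\|^2\le(1+M)\Delta^2.$$

**Theorem 4.** *Under (R1)–(R3), there is a constant $A$ such that, if $A\bar\Delta\le1$, then for every $T\ge0$, LMR satisfies*
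$$\mathcal E_1\le(A\bar\Delta)^{4T+4},\qquad\mathcal E_2\le(A\bar\Delta)^{4T+2}.$$
*Moreover, for every $\beta\in C$,*
$$|\tilde L_T(\beta)-L(\beta)|\le(A\bar\Delta)^2\,\Gamma(\beta)+(A\bar\Delta)^{4T+2}.\tag{6}$$

To state the matching lower bound, we define a *linear-summary procedure* with $T$ iterations and $q$ probes. It is a deterministic procedure with stages $0,1,\dots,T$.

1. At each stage $t\ge1$, it chooses up to $q$ probes $b\in\mathbb R^p$, using everything received so far.
2. At each stage $t\ge0$, every block is divided into cells according to the values of $y_i$ and of $X_i^Tb$ for all probes chosen so far. For each cell, the procedure receives its block index, these values, its size, and its predictor mean.
3. After stage $T$, it reports an estimate in $C$ and a value for $l(\hat\beta)$. These define its errors $\mathcal E_1$ and $\mathcal E_2$.

Such a procedure can compute any sum $\sum\omega_iX_i$ whose weights depend on the responses and linear predictors. Examples with $q=1$ include SMR, RASMR without the delta ratio split, LMR, and gradient or quasi-Newton methods with $T$ gradient evaluations.

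**Theorem 5.** *Fix any GLM with an intercept and $p>qT+1$. Let $\mathcal D_0$ be any dataset of size $N_0$ satisfying (R1)–(R3), with predictors interior to $\mathcal X$. Suppose that its maximum likelihood estimate is interior to $C$ and has a nonzero slope. Then, there are $c_*,\Delta_1>0$, which may depend on $\mathcal D_0$ and $T$, with the following property.*

*For every linear-summary procedure, every $0<\Delta\le\Delta_1$, and every multiple $N$ of $2^{T+1}N_0$, each of the inequalities*
$$\mathcal E_1\ge c_*\Delta^{4T+4},\qquad\mathcal E_2\ge c_*\Delta^{4T+2}$$
*holds on some dataset of size $N$ that has block diameters at most $\Delta$ and satisfies (R1)–(R3) with $\lambda/2$ in place of $\lambda$.*

The difficult datasets are small perturbations of replicates of $\mathcal D_0$. The exponents of Theorem 4 are therefore optimal near every such dataset.

### 3.4. Link Function Selection

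We denote the criteria computed from the LMR value $\tilde l_T(\tilde\beta^{(T)})$ by $\widetilde{AIC}$ and $\widetilde{BIC}$. Theorem 4 applies to each candidate link function and immediately gives the following.

**Corollary 1.** *Under the conditions of Theorem 4,*
$$|\widetilde{AIC}-AIC|=|\widetilde{BIC}-BIC|\le2N(A\bar\Delta)^{4T+2}.$$
*If $A\bar\Delta\le1/2$, both errors are at most $\varepsilon$ once $T\ge\frac14\log_2(N/\varepsilon)$.*

For a grid partition of $d$ bounded covariates, $\Delta=O(K^{-1/d})$. With $T$ fixed, the errors then vanish if $K/N^{d/(4T+2)}\to\infty$. For $d=7$ and $T=3$, this means $K\gg N^{1/2}$. A per-observation bound of order $\Delta^{1/2}$ would call for $K\gg N^{14}$.

### 3.5. Variable Selection

Because (6) is uniform in $\beta$, the representatives of the full model also serve its submodels. For $P\subseteq\{1,\dots,p\}$, let $C_P=\{\beta\in C:\beta_j=0\text{ for }j\notin P\}$. When $C_P\neq\emptyset$, put
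$$IC(P)=-2\max_{C_P}l+\nu|P|,$$
where $\nu=2$ for AIC and $\nu=\log N$ for BIC. Let $\tilde P$ minimize the same expression with $\tilde l_T$ in place of $l$.

**Corollary 2.** *Under the conditions of Theorem 4, if $\kappa=(A\bar\Delta)^2\le1/2$, then*
$$IC(\tilde P)\le\min_PIC(P)+3\kappa\nu p+8N\kappa^{2T+1}.$$

## 4. Conclusions

RASMR is considerably more accurate than its original guarantee indicates, but its reported log-likelihood can retain a first-order error. By fixing the response levels and adjusting the weights, LMR doubles the exponent of the likelihood loss. With the scalar corrections (5), its reported maximum also improves at every iteration.

The optimality statement covers deterministic linear-summary procedures with $p>qT+1$. It does not cover randomized probes, smaller $p$, or procedures that transmit second moments. Our results are theoretical and assume bounded predictors. A numerical comparison and an extension to heavy-tailed predictors are left for future work.

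## Appendix A. Proofs

### A.1. Preliminaries

We write $\lesssim$ for an inequality up to a constant, and $\asymp$ when it holds in both directions. Let
$$\|F\|_*=\sup_{\beta\in C}\big(|F(\beta)|+\|\nabla F(\beta)\|+\|\nabla^2F(\beta)\|\big),\qquad F_{y,x}(\beta)=f(y,x^T\beta),\qquad E_t=\tilde L_t-L.$$
By compactness, (R1) also holds for a closed neighborhood $\mathcal X'$ of $\mathcal X$ of some fixed radius. We take $\Delta_0$ smaller than this radius. For $x,x'\in\mathcal X'$,
$$\|F_{y,x}\|_*\lesssim1+|y|,\qquad\|F_{y,x}-F_{y,x'}\|_*\lesssim(1+|y|)\|x-x'\|.\tag{A1}$$
For a convex combination $\bar x=\sum\pi_ix_i$, the linear terms of the Taylor expansion in $x$ cancel. Hence,
$$\Big\|\sum\pi_iF_{y,x_i}-F_{y,\bar x}\Big\|_*\lesssim(1+|y|)\sum\pi_i\|x_i-\bar x\|^2.\tag{A2}$$

**Lemma A1.** *Assume (R3), and let $\beta^+$ maximize $L+E$ on $C$.*

*(i) If $\|\nabla E\|\le\rho$ on $C$, then $\Gamma(\beta^+)\le2\rho^2/\lambda$.*

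*(ii) If $\nabla E(b)=0$ for some $b\in C$, and $\|\nabla^2E\|\le\rho\le\lambda/2$ on $C$, then*
$$\Gamma(\beta^+)\le(4\rho/\lambda)^2\,\Gamma(b),\qquad|E(\beta)-E(b)|\le(2\rho/\lambda)[\Gamma(\beta)+\Gamma(b)]\quad(\beta\in C).$$

**Proof.** Let $e_+=\|\beta^+-\hat\beta\|$. By the optimality of $\beta^+$,
$$\lambda e_+^2/2\le\Gamma(\beta^+)\le E(\beta^+)-E(\hat\beta).$$
In (i), the right side is at most $\rho e_+$. Thus, $e_+\le2\rho/\lambda$, and the claim follows.

In (ii), let $e=\|b-\hat\beta\|$, so that $\|\nabla E(\hat\beta)\|\le\rho e$. The right side is at most $\rho ee_++\rho e_+^2/2$. Thus, $e_+\le4\rho e/\lambda$ and $\Gamma(\beta^+)\le8\rho^2e^2/\lambda$. Also,
$$|E(\beta)-E(b)|\le\tfrac\rho2\|\beta-b\|^2\le\rho\big(\|\beta-\hat\beta\|^2+e^2\big).$$
Both claims now follow from (R3). ∎

### A.2. Proof of Theorem 1

We first show that
$$\|E_t\|_*\lesssim\tilde\Delta_t\quad\text{whenever }\tilde\Delta_t\le\Delta_0.\tag{A3}$$
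Let $\bar y_J$ be the mean response in $J$, and let $\theta_J(\beta)=\theta(\tilde X_J^T\beta)$. The contribution of $J$ to $NE_t$ is
$$n_J(\tilde y_J-\bar y_J)\theta_J+\sum_{i\in J}\big(F_{y_i,\tilde X_J}-F_{y_i,X_i}\big).$$
By (A1), the second term has norm $\lesssim\tilde\Delta_t\sum_J(1+|y_i|)$. The first term vanishes for $t=0$.

For $t\ge1$, replace each $X_i$ by $\tilde X_J$ on the right side of (2). That side becomes $n_Jr(\bar y_J,\tilde X_J^Tb)\tilde X_J$, and (A1) bounds the change. Therefore,
$$n_J|\tilde y_J-\bar y_J|\,|v(\tilde X_J^Tb)|\,\|\tilde X_J\|\lesssim\tilde\Delta_t\sum_J(1+|y_i|).$$
Here, $|v|$ is bounded away from zero. We also have $\|\theta_J\|_*\lesssim\|\tilde X_J\|$. This is clear for the derivatives. For the value, either $\theta(0)=0$, or $0$ is outside the domain of $\theta$, in which case $\|x\|$ is bounded away from zero on $\mathcal X'$. The first term thus obeys the same bound as the second. Summing over $J$ and using (R2) proves (A3).

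Part (i) follows from $\mathcal E_1\le2\sup_C|E_T|$ and $\mathcal E_2\le\sup_C|E_T|$.

For (ii), Equation (2) gives $\nabla E_t(\tilde\beta^{(t-1)})=0$ for $t\geq1$. For small $\Delta_0$, Lemma A1(ii) and (A3) yield
$$\Gamma(\tilde\beta^{(t)})\lesssim\tilde\Delta_t^2\,\Gamma(\tilde\beta^{(t-1)}),\qquad\max\{s,1\}\le t\le T.$$
If $s\ge1$, we start from $\Gamma(\tilde\beta^{(s-1)})\lesssim1$. If $s=0$, we start from $\Gamma(\tilde\beta^{(0)})\lesssim\tilde\Delta_0^2$, given by Lemma A1(i).

For (iii), $\tilde\Delta_0\le\Delta$ is clear. For $t\ge1$, the split by residual signs makes all responses in $J$ equal to some $y$, so $\tilde y_J=y$. Since $r(y,\cdot)$ has no zero on $H$, we have $r(y,\eta_i)/r(y,\tilde\eta_J)=1+O(\Delta)$. By (1), $\tilde X_J$ is within $O(\Delta)$ of the predictor mean of $J$. ∎

### A.3. Proof of Theorem 2

Let $S_y(\eta)=\eta\,r(y,\eta)$. Then, $S_0(\eta)=S_1(-\eta)$, and
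$$S_1'(\eta)=[1-G(\eta)][1-\eta G(\eta)].$$
The function $\eta G(\eta)$ is nonpositive for $\eta\le0$ and has a positive derivative for $\eta>0$. Hence, $\eta_y^*$ is the only zero of $S_y'$, and it is simple. It follows that $|S_y'(\eta)|\gtrsim|\eta-\eta_y^*|$ on $H$.

Consider a sub-block $J$ with response $y$, means $\bar X$ and $\bar\eta$, and $D=|\bar\eta-\eta_y^*|$. By (1),
$$S_y(\tilde\eta_J)=n_J^{-1}\sum_JS_y(\eta_i)=S_y(\bar\eta)+O(\Delta^2).$$
We always have $|\tilde\eta_J-\bar\eta|\lesssim\Delta$. If $D$ exceeds a sufficiently large multiple of $\Delta$, the mean value theorem gives $|\tilde\eta_J-\bar\eta|\lesssim\Delta^2/D$. In all cases, $|\tilde\eta_J-\bar\eta|\lesssim\Delta^2/(\Delta+D)$. Since $D$ is bounded,
$$\tilde X_J=\frac{r(y,\bar\eta)\bar X+O(\Delta^2)}{r(y,\tilde\eta_J)}=\bar X+O\Big(\frac{\Delta^2}{\Delta+D}\Big).$$

By Theorem 1 and (R3), every anchor is within $O(\Delta)$ of $\hat\beta$. Thus, $\Delta+D\asymp\Delta+D_i$ for $i\in J$, where $D_i=|X_i^T\hat\beta-\eta^*_{y_i}|$. From (A1) and (A2), for $t\ge1$,
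$$\|E_t\|_*\lesssim\frac1N\sum_i\frac{\Delta^2}{\Delta+D_i}\lesssim\Delta^2\log(1/\Delta).$$
For the last step, the range $D_i\le\Delta$ and each of the $O(\log(1/\Delta))$ ranges $2^j\Delta<D_i\le2^{j+1}\Delta$ contribute at most $2M'\Delta^2$. This bounds $\mathcal E_2$. Lemma A1(ii), started from $\Gamma(\tilde\beta^{(0)})\lesssim\Delta^2$, bounds $\mathcal E_1$. ∎

### A.4. Proof of Theorem 3

Take $p=1$ and $C=\mathcal X=[1,2]$, and fix $m\ge\max\{2,1/\delta_0\}$. For small $\delta>0$, put $x_0=1+m\delta$ and $x_\pm=x_0\pm\delta$. The data form one block. A fraction $\pi$ are successes, divided equally between $x_-$ and $x_+$. All failures are at $x_+$. Thus, $\Delta=2\delta$ and $-L''\asymp1$ on $C$.

The score $L'(\eta_r)$ is affine in $\pi$ and vanishes at a value $G(\eta_r)+O(\delta)$. We choose a rational $\pi$ within $\delta^2$ of this value. Then, $\hat\beta=\eta_r+O(\delta^2)$.

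The empirical covariance of $x$ and $y$ is $-\pi(1-\pi)\delta$. Hence,
$$\tilde L_0'(\hat\beta)=E_0'(\hat\beta)=\pi(1-\pi)\delta+O(\delta^2),$$
so $\tilde\beta^{(0)}-\hat\beta$ is positive and of exact order $\delta$. By Theorem 1, all later iterates are $\hat\beta+O(\delta^2)$, uniformly in $t$. Every anchor $b$ therefore satisfies $-O(\delta^2)\le b-\eta_r\le O(\delta)$.

Put $h=b\delta$ and $D=x_0b-\eta_r=(b-\eta_r)+mh$. Then, $m-O(\delta)\le D/h\le O(1)$. The successes have linear predictors $\eta_r+D\pm h>\eta_r$, where $S_1$ is strictly decreasing. Their root $\tilde\eta$ in (1) is thus unique. Expanding $S_1$ at its nondegenerate maximum $\eta_r$ gives
$$(\tilde\eta-\eta_r)^2=D^2+h^2+O(\delta^3).$$
Their representative $\tilde x=\tilde\eta/b$ consequently satisfies
$$\tilde x-x_0=\big(\sqrt{D^2+h^2}-D\big)/b+O(\delta^2)\asymp\delta.$$
The delta ratio is at most $h/(2D)+O(\delta)<1/m\le\delta_0$, so no further split occurs. The failures are represented exactly. In particular, $\tilde\Delta_t\asymp\delta$.

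Since $\partial_xf(1,x\beta)|_{x=1}=S_1(\beta)$, we obtain, in the norm $\|\cdot\|_*$,
$$E_t=\pi(\tilde x-x_0)S_1+O(\delta^2),\qquad t\ge1.$$
We have $S_1(\eta_r)>0$ and $S_1''(\eta_r)<0$. Hence, $E_t\asymp\delta$ and $-E_t''\asymp\delta$ near $\eta_r$, uniformly in $t$. The first relation gives
$$\mathcal E_2=|E_T(\tilde\beta^{(T)})-\mathcal E_1|\asymp\delta,$$
because $\mathcal E_1=O(\delta^4)$. The second, with $E_t'(b)=0$, gives $|\tilde L_t'(\hat\beta)|=|E_t'(\hat\beta)|\asymp\delta|b-\hat\beta|$. As $-\tilde L_t''\asymp1$ and the maximizers are interior,
$$|\tilde\beta^{(t)}-\hat\beta|\asymp\delta\,|\tilde\beta^{(t-1)}-\hat\beta|.$$
Thus, $|\tilde\beta^{(T)}-\hat\beta|\asymp\delta^{T+1}$ and $\mathcal E_1\asymp\delta^{2T+2}$. ∎

### A.5. Proof of Theorem 4

Fix an anchor $b$ and a pair $(k,j)$, and drop these two indices. Let
$$\pi_i=\alpha_{ij}/m,\qquad\sigma^2=\sum_{i\in I_k}\pi_i\|X_i-\bar X\|^2,\qquad\phi(x)=\frac{r(u,x^Tb)}{r(u,\bar X^Tb)}.$$
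By the choice of levels, $|u-G(\eta)|\asymp1+|u|$ on $H$. Hence, on $\mathcal X$, the function $\phi$ lies between two positive constants and has bounded first and second derivatives, uniformly in $u$ and $b$.

Since $\phi(\bar X)=1$, Taylor's theorem gives $\bar\phi:=\sum\pi_i\phi(X_i)=1+O(\sigma^2)$. From (4),
$$\tilde X-\bar X=\bar\phi^{-1}\sum\pi_i[\phi(X_i)-1](X_i-\bar X)=O(\sigma^2),\qquad\frac wm=\frac{\bar\phi}{\phi(\tilde X)}=1+O(\sigma^2).$$
Together with (A1) and (A2), this yields
$$\Big\|wF_{u,\tilde X}-\sum_{i\in I_k}\alpha_{ij}F_{u,X_i}\Big\|_*\lesssim(1+|u|)m\sigma^2.$$
The same bound holds for $|c_{kj}|$ by (5), and for the initial representative $(m,\bar X,u)$ by (A2).

A weighted mean minimizes the weighted sum of squared distances, so $m\sigma^2\le\sum_{i\in I_k}\alpha_{ij}\|X_i-\bar X_k\|^2$. By (3), $\sum_j\alpha_{ij}(1+|u_j|)\le1+2|u_0|+|y_i|$. Summing over $(k,j)$ and using the first identity in (3), we obtain a constant $A_1$ such that
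$$\|E_t\|_*\le\rho:=A_1\bar\Delta^2\qquad(t\ge0).$$
For $t\ge1$, Equations (4) and (5) also give $\nabla E_t(b)=0$ and $E_t(b)=0$ at $b=\tilde\beta^{(t-1)}$.

Set $A^2=A_1\max\{1,4/\lambda\}$ and $\kappa=(A\bar\Delta)^2\le1$. Then, $\rho\le\kappa$ and $4\rho/\lambda\le\kappa$. Lemma A1 gives $\Gamma(\tilde\beta^{(0)})\le\kappa^2$, and by induction $\Gamma(\tilde\beta^{(t)})\le\kappa^{2t+2}$. This is the bound on $\mathcal E_1$.

For $T\ge1$, the last inequality of the lemma gives $|E_T(\beta)|\le\kappa\Gamma(\beta)+\kappa^{2T+1}$, which is (6). For $T=0$, (6) follows from $|E_0|\le\kappa$. Finally, (6) implies
$$\tilde L_T(\beta)\le L(\hat\beta)-(1-\kappa)\Gamma(\beta)+\kappa^{2T+1},\qquad\tilde L_T(\hat\beta)\ge L(\hat\beta)-\kappa^{2T+1}.$$
Therefore, $\mathcal E_2\le\kappa^{2T+1}$. ∎

### A.6. Proof of Theorem 5

Constants in this proof may depend on $\mathcal D_0$ and $T$, but not on $\Delta$ or the procedure. We treat $N=2^{T+1}N_0$. For its multiples, the same argument applies with every observation replicated. Put $\delta=\Delta/(4T+4)$, which we assume to be small.

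*Step 1: A family of datasets.* Let $L_0$ and $\beta_0$ be the average log-likelihood and its maximizer for $\mathcal D_0$. Since $\nabla^2L_0(\beta_0)\preceq-\lambda I$, some observation, say $(X_1,y_1)$, has $\psi''(X_1^T\beta_0)\ne0$, where $\psi=f(y_1,\cdot)$.

Let $W_0\subset\mathbb R^p$ consist of the vectors with zero intercept coordinate. Given $a_1,\dots,a_t\in W_0$ of norm at most $2$, with $0\le t\le T+1$, define a dataset $\mathcal D^{(t)}$ as follows. Its first block consists of the $2^{T+1}$ observations
$$(Z_\epsilon,y_1),\qquad Z_\epsilon=X_1+\delta\sum_{j\le t}\epsilon_ja_j,\qquad\epsilon\in\{-1,1\}^{T+1}.$$
Each other observation of $\mathcal D_0$ gives a block of $2^{T+1}$ identical copies. All block diameters are at most $\Delta$, and (R1) and (R2) hold.

Let $L_t$ and $\beta_t$ be the average log-likelihood and its maximizer for $\mathcal D^{(t)}$. By (A2) and Lemma A1(i), $\|L_t-L_0\|_*=O(\delta^2)$ and $\beta_t=\beta_0+O(\delta^2)$. Thus, on a fixed ball around $\beta_0$, we have $(\lambda/2)I\preceq-\nabla^2L_t\preceq\Lambda I$ for a constant $\Lambda$. Condition (R3) with $\lambda/2$ follows from this bound inside the ball, and from uniform convergence outside it.

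*Step 2: Perturbations that the procedure cannot see.* For $t\le T$, let $W_t$ be the subspace of $W_0$ orthogonal to the probes of stages $1,\dots,t$ in the run on $\mathcal D^{(t)}$. Then, $\dim W_t\ge p-1-qt\ge1$.

If $a_{t+1}\in W_t$, the runs on $\mathcal D^{(t)}$ and $\mathcal D^{(t+1)}$ receive identical messages through stage $t$. Indeed, by induction on the stage, they use the same probes, and these are orthogonal to $a_{t+1}$. The cells and their labels therefore coincide and do not depend on $\epsilon_{t+1}$. This sign averages to zero in each cell, so the cell means coincide as well.

For $t<T$, the probes of stage $t+1$ are consequently the same for every choice of $a_{t+1}\in W_t$. Thus, $W_{t+1}\subseteq W_t$, and $W_{t+1}$ is determined before $a_{t+1}$ is chosen.

*Step 3: The effect of one perturbation.* Write $a=a_{t+1}$. The integral formula for a second difference gives
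$$L_{t+1}(\beta)-L_t(\beta)=\delta^2(a^T\beta)^2R(\beta),\tag{A4}$$
where
$$R(\beta)=\frac1{2N}\sum_\epsilon\int_{-1}^1(1-|s|)\,\psi''\big((Z_\epsilon+s\delta a)^T\beta\big)\,ds.$$
At $\beta_t$ and $\beta_{t+1}$, we have $R=R_0+O(\delta)$ and $\nabla R=R_1X_1+O(\delta)$, with
$$R_0=\frac{\psi''(X_1^T\beta_0)}{2N_0}\ne0,\qquad R_1=\frac{\psi'''(X_1^T\beta_0)}{2N_0}.$$
Let $\zeta=a^T\beta_t$, and let $Q$ be the average of $-\nabla^2L_{t+1}$ over the segment from $\beta_t$ to $\beta_{t+1}$. Its eigenvalues lie in $[\lambda/2,\Lambda]$. The two score equations and (A4) give
$$\beta_{t+1}-\beta_t=\delta^2\zeta\,Q^{-1}z,\qquad z=2R_0a+\zeta R_1X_1+O(\delta).\tag{A5}$$

*Step 4: Keeping part of the maximizer outside the probed directions.* We choose $a_1,\dots,a_T$ and unit vectors $n_t\in W_t$ so that
$$|n_t^T\beta_t|\ge\gamma_t\delta^{2t},\qquad0\le t\le T,\tag{A6}$$
with constants $\gamma_t>0$. For $t=0$, take $n_0$ along the slope part of $\beta_0$.

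Let $\gamma=|R_0|/\Lambda$ and $M_C=1+\max_C\|\beta\|$. Suppose that $a=n+\tau n'$ for unit vectors $n,n'$, and that $|\zeta|\le M_C\tau$. Then, $z=2R_0n+O(\tau+\delta)$, while $n^TQ^{-1}n\ge1/\Lambda$. We can therefore fix $\tau\in(0,1]$ such that, for all small $\delta$, these conditions imply
$$|n^TQ^{-1}z|\ge\gamma.\tag{A7}$$

Assume (A6) for some $t<T$. Pick any unit vector $n_{t+1}\in W_{t+1}$, and set $\gamma_{t+1}=\gamma\tau\gamma_t/4$. If $|n_{t+1}^T\beta_t|\ge\gamma_{t+1}\delta^{2t+2}$, take $a_{t+1}=0$, so that $\beta_{t+1}=\beta_t$.

Otherwise, take $a_{t+1}=n_{t+1}+\tau n_t\in W_t$. For small $\delta$, we have $\tau\gamma_t\delta^{2t}/2\le|\zeta|\le M_C\tau$. By (A5) and (A7),
$$|n_{t+1}^T\beta_{t+1}|\ge\gamma\delta^2|\zeta|-\gamma_{t+1}\delta^{2t+2}\ge\gamma_{t+1}\delta^{2t+2}.$$
In both cases, (A6) holds for $t+1$.

*Step 5: Two indistinguishable datasets.* Take $a_{T+1}=n_T$. By Step 2, the procedure reports the same output on $\mathcal D^{(T)}$ and $\mathcal D^{(T+1)}$. By (A6), $\zeta=n_T^T\beta_T$ satisfies $|\zeta|\ge\gamma_T\delta^{2T}$.

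Let $e_1$ be the intercept coordinate vector. The bounded vector $n_T-(n_T^TX_1)e_1$ is orthogonal to $X_1$ and has inner product $1$ with $n_T$. Its inner product with $z$ in (A5) is thus $2R_0+O(\delta)$, so $\|z\|\asymp1$. Consequently,
$$\|\beta_{T+1}-\beta_T\|\asymp\delta^2|\zeta|\gtrsim\delta^{2T+2}.$$
The common estimate is at least half this distance from one of the two maximizers. On that dataset, (R3) gives $\mathcal E_1\gtrsim\delta^{4T+4}$.

Finally, $\max L_{T+1}-\max L_T$ lies between the values of $L_{T+1}-L_T$ at $\beta_T$ and at $\beta_{T+1}$. Since $n_T^T\beta_{T+1}=\zeta[1+O(\delta^2)]$, Equation (A4) shows that both values equal $R_0\delta^2\zeta^2[1+O(\delta)]$. The two maxima therefore differ by at least a constant times $\delta^{4T+2}$. The common reported value has $\mathcal E_2\gtrsim\delta^{4T+2}$ on one of the two datasets. ∎

### A.7. Proof of Corollary 2

Let $\varepsilon=N\kappa^{2T+1}$, $g_P=l(\hat\beta)-\max_{C_P}l$, and $\tilde g_P=l(\hat\beta)-\max_{C_P}\tilde l_T$. By (6),
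$$(1-\kappa)N\Gamma(\beta)-\varepsilon\le l(\hat\beta)-\tilde l_T(\beta)\le(1+\kappa)N\Gamma(\beta)+\varepsilon.$$
Minimizing over $C_P$ gives $|\tilde g_P-g_P|\le\kappa g_P+\varepsilon$.

Let $P^*$ minimize $IC$. Comparison with the full model gives $g_{P^*}\le\nu p/2$ and $\tilde g_{\tilde P}\le\varepsilon+\nu p/2$. Since $\kappa\le1/2$, the latter implies $g_{\tilde P}\le4\varepsilon+\nu p$. By the optimality of $\tilde P$,
$$IC(\tilde P)-IC(P^*)\le2\kappa(g_{\tilde P}+g_{P^*})+4\varepsilon\le3\kappa\nu p+8\varepsilon.\qquad∎$$
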